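# Bayesian Inference on Average Treatment Effects beyond the Root-$n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bernstein–von Mises theorem for the average treatment effect that holds for all positive Hölder smoothness indices $s_\pi$ and $s_m$ of the propensity score and the conditional mean. The theorem of Breunig, Liu and Yu requires $\sqrt{s_\pi s_m}>p/2$, where $p$ is the number of covariates, and no root-$n$ theorem can hold uniformly once $s=s_\pi+s_m\le p/2$. We adjust the prior along a higher-order analogue of the least favorable direction and leave the posterior uncorrected. If the covariate density is positive and Hölder continuous, the credible intervals have asymptotically exact coverage, uniformly over Hölder balls. For $s>p/2$ the posterior is efficient. For $s\le p/2$, under a condition that covers equal smoothness indices in every dimension, the interval length exceeds the minimax rate $n^{-2s/(2s+p)}$ by a factor that may diverge arbitrarily slowly. We show that a uniform Bernstein–von Mises theorem cannot avoid this factor.

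**Keywords:** Average treatment effects, Bernstein–von Mises theorem, higher-order influence functions, minimax rates, credible intervals.

## 1. Introduction

This paper proves a Bernstein–von Mises (BvM) theorem for the average treatment effect (ATE) that does not require the ATE to be estimable at the root-$n$ rate. Suppose there are $p$ covariates, and that the propensity score and the conditional mean have Hölder smoothness $s_\pi$ and $s_m$. For all $s_\pi,s_m>0$, we construct a prior under which the posterior of the ATE is asymptotically normal, with a variance that matches the sampling variance of its center.

Ray and van der Vaart (2020) add a random multiple of an estimated least favorable direction to the prior, and obtain a BvM theorem that needs $s_m>p/2$. Breunig, Liu and Yu (2025a), henceforth BLY, also correct the posterior draws, and obtain a BvM theorem when $\sqrt{s_\pi s_m}>p/2$. Related corrections are studied by Yiu et al. (2025) and Breunig, Liu and Yu (2025b). All these theorems center the posterior at an efficient estimator, which limits how far they can be improved. Put
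$$s=s_\pi+s_m,\qquad \rho_n=n^{-2s/(2s+p)}.$$
Efficient estimators exist for $s>p/2$ (Robins et al., 2017; Liu et al., 2017). For $s<p/2$, no estimator converges uniformly faster than $\rho_n\gg n^{-1/2}$ (Robins et al., 2009).

Our theorem holds on both sides of this threshold. The posterior variance is
$$\sigma_n^2=\mathsf V_0/n+\mathsf W_0\,k/n^2,$$
where $\mathsf V_0$ is the efficiency bound, $\mathsf W_0$ is an explicit constant, and $k$ is the resolution of the prior. Theorems 3.1, 4.1 and 4.2 give the following conclusions.

1. For all smoothness indices there is a choice of $k$ for which credible intervals have asymptotically exact coverage, uniformly over the model.
2. For $s>p/2$, the posterior is efficient.
3. For $s\le p/2$, under condition (4.3), $\sigma_n/\rho_n$ can diverge as slowly as desired. The condition holds, for instance, whenever the propensity score, the conditional mean and the covariate density are equally smooth.
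4. For $s\le p/2$, no prior and no posterior correction gives such a theorem with $\sigma_n=O(\rho_n)$.

The main contribution is the range $s\le p/2$, where we know of no earlier BvM theorem for the ATE. The method replaces the shift along the least favorable direction by a flow on prior distributions. Its generator is chosen so that the marginal score of one hyperparameter is *exactly* the difference between a higher-order $U$-statistic and a conditional posterior mean of the ATE.

The extension has costs. Unlike BLY, we assume that the covariate density is bounded away from zero and has some positive Hölder smoothness. Our prior is designed for the ATE and is not a Gaussian process, and we do not study its computation. As in BLY, it uses the smoothness indices and pilot estimators from an auxiliary sample, although here that sample can be an arbitrarily small power of $n$. It also uses the numbers of observations in fixed covariate strata.

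On the frequentist side we build on the higher-order influence functions of Robins et al. (2008, 2017), and we claim no new estimation rate. Cubic corrections for rough integral functionals go back to Kerkyacharian and Picard (1996). Central limit theorems at slower than root-$n$ rates appear in Robins et al. (2016) and McClean et al. (2024). On the Bayesian side, Knapik et al. (2011) study slower rates for linear functionals in conjugate Gaussian models. Invariance of the prior along least favorable directions is central to Castillo (2012) and Castillo and Rousseau (2015), and Rosa (2026) gives an infinitesimal version based on vector fields. The idea of a path along which a score identity holds everywhere comes from van der Laan and Gruber (2016).

## 2. Setup and Construction

### 2.1 Setup

We observe i.i.d. vectors $Z_i=(Y_i,D_i,X_i)$, $i\le n$, with law $P_0$ on $\mathcal Z=\{0,1\}^2\times[0,1]^p$, where $Y_i=Y_i(D_i)$. The sample is denoted by $Z^{(n)}$. Let $f_0$ be the covariate density, and let
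$$\pi_0(x)=P_0(D=1\mid X=x),\qquad m_0(d,x)=P_0(Y=1\mid D=d,X=x).$$
Put $\bar m_0=m_0(1,\cdot)-m_0(0,\cdot)$.

The Hölder norm $\|\cdot\|_{(t)}$ is the maximum of the supremum norms of all derivatives of order less than $t$ and the $(t+1-\lceil t\rceil)$-Hölder seminorms of those of order $\lceil t\rceil-1$. Fix $s_\pi,s_m,s_f>0$, $0<c<1/2$ and $B>1$.

**Assumption 1.** The potential outcomes $(Y(0),Y(1))$ are independent of $D$ given $X$. The law $P_0$ belongs to the class $\mathcal P$ defined by
$$c\le\pi_0,\,m_0\le 1-c,\qquad f_0\ge c,\qquad \|\pi_0\|_{(s_\pi)},\ \|m_0(d,\cdot)\|_{(s_m)},\ \|f_0\|_{(s_f)}\le B .$$

For a law $P$ with positive density $q$, let $g(d,x)=\sum_yq(y,d,x)$, $v(d,x)=q(1,d,x)$ and $f(x)=\sum_dg(d,x)$. Define
$$\tau(P)=\int f(x)\Big\{\frac{v(1,x)}{g(1,x)}-\frac{v(0,x)}{g(0,x)}\Big\}dx\in[-1,1].\tag{2.1}$$
The ATE is $\tau_0=\tau(P_0)$. Its efficient influence function is
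$$\widetilde\tau_0(z)=\bar m_0(x)-\tau_0+\gamma_0(d,x)\{y-m_0(d,x)\},\qquad \gamma_0(d,x)=\frac d{\pi_0(x)}-\frac{1-d}{1-\pi_0(x)}.$$

Partition $[0,1]^p$ into $K\asymp n/(\log n)^2$ congruent cubes, called strata. Let $N_j$ be the number of observations in stratum $j$, and put $\bar w_j=N_j/n$. We rescale each stratum to the unit cube. A law $P$ is then described by the stratum probabilities $w_j$ and the conditional laws $P_j$ on $\mathcal Z$. The ATE and the likelihood are
$$\tau=\sum_jw_j\,\tau(P_j)\qquad\text{and}\qquad \prod_jw_j^{N_j}L_j(P_j),\tag{2.2}$$
where $L_j$ is the likelihood of the rescaled observations $Z_{j1},\dots,Z_{jN_j}$, up to a constant factor. The true conditional laws are denoted by $P_{0j}$.

All limits are uniform over $\mathcal P$, meaning that they hold along every sequence $P_0=P_{0,n}\in\mathcal P$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $j$ or $P_0$. The symbol $\ell_n$ denotes a fixed power of $\log n$, which may change from line to line. We write $P\xi=\int\xi\,dP$.

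### 2.2 The Adjusted Prior, Point Estimators and Credible Sets

Fix $\delta\in(0,1)$ and an integer $r\ge\max\{s_\pi,s_m\}$. Let $M=M_n\le n^{1-\delta}$ be the $2p$-th power of a positive integer. Partition the unit cube into $M$ congruent subcubes. Let $Q_M$ be the Lebesgue orthogonal projection onto piecewise polynomials of degree at most $r$ on this partition, and let $Q_M(x,x')$ be its kernel. Put
$$k=KM\binom{p+r}{p},\qquad \epsilon_n=e^{-\sqrt{\log n}},\qquad \Lambda_n=\epsilon_n^{3/2}\,n/M .$$
The sequence $\epsilon_n$ is eventually smaller than every negative power of $\log n$ and larger than every negative power of $n$.

The prior has three ingredients in each stratum. We omit the index $j$ when one stratum is under discussion.

*Pilot.* Call a law *flat* if $X$ is uniform and independent of $(Y,D)$. Let $\widehat\pi$ and $\widehat m$ be pilot estimators with values in $[c,1-c]$. Let $\widehat P$ be the flat law whose propensity score and conditional means are the values of the pilots at the center of the stratum.

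*Surrogate.* We approximate $\tau(P)$ by a polynomial functional of fixed degree $J\ge3$,
$$\psi(P)=\int a\,(P\xi)^J\,d\nu(a,\xi).\tag{2.3}$$
Here $\nu$ is a finitely supported probability measure on pairs consisting of a number $a$ with $|a|\lesssim M$ and a measurable function $\xi:\mathcal Z\to[-1,1]$. It depends on data only through the pilot. Section 4 gives an explicit choice.

*Tilts.* A tilt is a triple $e=(a,\xi,u)$, where $(a,\xi)\sim\nu$ and $u$ is independent and uniform on $[-1,1]$. We also write $\nu$ for the law of $e$. A tilt acts on laws by
$$dP^e=\Big\{1+\frac u{2N}(\xi-P\xi)\Big\}dP.$$
With $\mathrm{Le}_i$ the Legendre polynomials, normalized by $\mathrm{Le}_i(1)=1$, define
$$\chi_l(u)=\sum_{i=0}^N(2i+1)\frac{\mathrm{Le}_i^{(l)}(0)}{l!}\mathrm{Le}_i(u),\qquad
\omega(P,e)=a\sum_{l=1}^J\frac{\binom Jl}{\binom Nl}(P\xi)^{J-l}(2N)^l\chi_l(u).\tag{2.4}$$

**Algorithm 1 (Higher-order adjusted Bayesian procedure).**

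*Prior specification.*

(a) In each stratum, let $P^\circ$ be the flat law obtained from $\widehat P$ by subtracting $\epsilon_n\int\{\tau(\widehat P^e)-\tau(\widehat P)\}\,d\nu(e)$ from the conditional mean of the treated.

(b) Let $\Pi^0$ be the law of a word $\mathbf e$ of i.i.d. tilts, whose length $|\mathbf e|$ equals $i\ge0$ with probability $(1-\epsilon_n)\epsilon_n^i$. Let $P(\mathbf e)$ be the result of applying these tilts successively to $P^\circ$.

(c) For a nonempty word, let $e_*$ be its last tilt and $\mathbf e^-$ the word with $e_*$ removed. For bounded measurable functions $H$ of words, define
$$(\mathcal AH)(\mathbf e)=(\psi-\tau)(P(\mathbf e))\,H(\mathbf e)+\mathbb 1\{|\mathbf e|\ge1\}\,\epsilon_n^{-1}\,\omega(P(\mathbf e^-),e_*)\,H(\mathbf e^-).$$
Set $H_\lambda=\exp(\lambda\bar w\mathcal A)1$.

(d) Put $P_j=P_j(\mathbf e_j)$, where $(\lambda,\mathbf e_1,\dots,\mathbf e_K)$ has joint prior proportional to
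$$\mathbb 1\{|\lambda|\le\Lambda_n\}\,d\lambda\,\prod_{j}H_{j,\lambda}(\mathbf e_j)\,d\Pi_j^0(\mathbf e_j).\tag{2.5}$$
Independently, let $(w_1,\dots,w_K)$ be Dirichlet$(1/K,\dots,1/K)$.

*Posterior computation.* Multiply the prior by the likelihood in (2.2) and normalize.

*Output.* The posterior mean $\overline\tau$ of $\tau$, and its equal-tailed credible interval $\mathcal C_n(\alpha)$ of level $1-\alpha$.

Lemma 3.1 shows that (2.5) defines a proper prior when $n$ is large and all counts lie in $[cn/(2K),\,2Bn/K]$. This event has probability tending to one, and any prior may be used outside it.

**Remark 2.1 (What the prior depends on).** The prior uses no treatment or outcome from $Z^{(n)}$. It uses the counts $N_j$, whose law does not involve $(P_1,\dots,P_K)$. Conditionally on the counts, we have a standard Bayesian analysis of $K$ samples of known sizes. The posterior of the weights is Dirichlet$(N_j+1/K)_{j\le K}$, a stratified version of the Bayesian bootstrap used by BLY.

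## 3. Main Theoretical Results

The posterior will be centered at
$$\widehat\tau=\sum_j\bar w_jT_j,\qquad T_j=\binom{N_j}{J}^{-1}\sum_{|I|=J}\int a\prod_{i\in I}\xi(Z_{ji})\,d\nu_j,\tag{3.1}$$
where $I$ ranges over subsets of $\{1,\dots,N_j\}$. Thus $T_j$ is the $U$-statistic that estimates $\psi_j(P_{0j})$ without bias. Define
$$\sigma_n^2=\frac{\mathsf V_0}n+\frac{\mathsf W_0\,k}{n^2},\qquad \mathsf V_0=P_0\widetilde\tau_0^{\,2},\tag{3.2}$$
$$\mathsf W_0=\int_{[0,1]^p}\pi_0(1-\pi_0)\Big\{\frac{m_0(1,\cdot)(1-m_0(1,\cdot))}{\pi_0^3}+\frac{m_0(0,\cdot)(1-m_0(0,\cdot))}{(1-\pi_0)^3}\Big\}dx .$$
Both constants are bounded away from zero and infinity over $\mathcal P$.

### 3.1 A Higher-Order Least Favorable Direction

Differentiating the likelihood in the least favorable direction multiplies it by the sum of the efficient influence function over the sample. That sum is linear in the empirical measure. We need an operator that produces the $U$-statistic $T$ instead. For functions $F$ of a law, define
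$$\mathcal DF(P)=\int F(P^e)\,\omega(P,e)\,d\nu(e)+\{\psi(P)-\tau(P)\}F(P).\tag{3.3}$$
The operator $\mathcal A$ in Algorithm 1 is its adjoint. Let
$$\theta_j(\lambda)=\mathbb E^\Pi[\tau(P_j)\mid\lambda,Z^{(n)}],\qquad \theta(\lambda)=\sum_j\bar w_j\theta_j(\lambda).$$

**Lemma 3.1.** *Let $n$ be large and let all $N_j\in[cn/(2K),2Bn/K]$. Then:*

*(i) $\|\omega_j\|_\infty\le M\ell_n$, and $1/2\le H_{j,\lambda}\le2$ for $|\lambda|\le\Lambda_n$.*

*(ii) $\mathcal D_jL_j(P)=\{T_j-\tau(P)\}L_j(P)$.*

*(iii) On $(-\Lambda_n,\Lambda_n)$, the logarithm of the marginal posterior density of $\lambda$ has derivative $\widehat\tau-\theta(\lambda)$.*

Part (iii) is exact for all values of the treatments and outcomes. It has no bias term, which is why no posterior correction is needed. It also reduces posterior normality to showing that $\theta$ has an almost constant positive slope and crosses $\widehat\tau$ well inside the range of $\lambda$.

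### 3.2 Assumptions for Inference

The kernel of the surrogate and its Hoeffding components at $P$ are
$$\kappa(z_1,\dots,z_J)=\int a\prod_{i\le J}\xi(z_i)\,d\nu,\qquad
\psi_{l,P}(z_1,\dots,z_l)=\binom Jl\int a\,(P\xi)^{J-l}\prod_{i\le l}\{\xi(z_i)-P\xi\}\,d\nu .$$
For a flat law $P$ with propensity score $\pi$ and conditional means $m(d)$, let $\gamma(d)=d/\pi-(1-d)/(1-\pi)$ and
$$\varphi_P(z)=\gamma(d)\{y-m(d)\},\qquad U_P(z)=\pi-d,\qquad V_P(z)=\gamma(d)^2\{y-m(d)\}.$$
We omit the subscript when $P=\widehat P$.

**Assumption 2 (Pilots).** The pilots are independent of $Z^{(n)}$. For some fixed $0<\beta<\min\{s_\pi,s_m,s_f,1\}/p$, with probability tending to one,
$$\|\widehat\pi-\pi_0\|_\infty+\|\widehat m-m_0\|_\infty\le n^{-\beta}.$$

**Assumption 3 (Surrogates).** On the event in Assumption 2, the following hold uniformly over strata.

(i) $\sup_z\int|\kappa(z,z_2,\dots,z_J)|\,dz_2\cdots dz_J\lesssim1$.

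(ii) For all $z$ and $z'$,
$$\psi_{1,\widehat P}(z)=\varphi(z),\qquad \psi_{2,\widehat P}(z,z')=\tfrac12\{U(z)V(z')+V(z)U(z')\}\,Q_M(x,x').$$

(iii) $\psi_j(P_{0j})-\tau(P_{0j})=o(\sigma_n)$.

*Discussion of the assumptions.* Assumption 2 imposes no product rate. Truncated histograms with about $\sqrt{n_0}$ bins, computed from $n_0$ observations, have uniform error
$$O_{P_0}\big(n_0^{-\min\{s_\pi,s_m,1\}/(2p)}+n_0^{-1/4}\sqrt{\log n_0}\big)$$
by Bernstein's inequality and a union bound. Hence $n_0$ may be any positive power of $n$. Setting aside such a sample costs no efficiency, and the accuracy of the posterior comes from the likelihood rather than from the pilots.

Assumption 3(ii) says that, at the pilot, the surrogate has the usual first-order influence function and a projected second-order influence function as in Robins et al. (2017). Section 4 verifies all of Assumption 3 for an explicit surrogate.

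### 3.3 A Bernstein–von Mises Theorem at All Smoothness Levels

Let $d_{BL}$ denote the bounded Lipschitz distance, and let $\mathcal L_\Pi(\cdot\mid Z^{(n)})$ denote a posterior law.

**Theorem 3.1.** *Under Assumptions 1–3, uniformly over $\mathcal P$,*
$$d_{BL}\Big(\mathcal L_\Pi\Big(\frac{\tau-\widehat\tau}{\sigma_n}\,\Big|\,Z^{(n)}\Big),N(0,1)\Big)\to_{P_0}0
\qquad\text{and}\qquad
\frac{\widehat\tau-\tau_0}{\sigma_n}\Rightarrow N(0,1).\tag{3.4}$$
*If $k=o(n)$, then also $\widehat\tau=\tau_0+n^{-1}\sum_i\widetilde\tau_0(Z_i)+o_{P_0}(n^{-1/2})$.*

When $k\gg n$, the second term in (3.2) dominates and the efficient influence function no longer determines the variance. The posterior and sampling variances still agree, and the procedure involves no separate variance estimate.

**Corollary 3.1.** *Under Assumptions 1–3, for every $\alpha\in(0,1)$ and uniformly over $\mathcal P$,*
$$\frac{\overline\tau-\tau_0}{\sigma_n}\Rightarrow N(0,1),\qquad P_0\big(\tau_0\in\mathcal C_n(\alpha)\big)\to1-\alpha,\qquad \frac{|\mathcal C_n(\alpha)|}{\sigma_n}\to_{P_0}2\Phi^{-1}(1-\alpha/2),$$
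*where $\Phi$ is the standard normal distribution function.*

**Remark 3.1 (The nuisance functions).** By (B.6), with posterior probability tending to one every word is shorter than $\log n$. Each tilt multiplies the density by a factor within $1/N_j\asymp(\log n)^{-2}$ of one. Posterior draws of the propensity score and the conditional mean are therefore within $O(1/\log n)$ of the truth in the supremum norm. In particular, they satisfy overlap.

## 4. Illustration under Hölder Smoothness

### 4.1 Asymptotic Results under Primitive Conditions

We now specify the surrogate. Fix a stratum and an arm $d$, and abbreviate $g=g(d,\cdot)$ and $v=v(d,\cdot)$. Let $\widehat g$ be the constant value of $g$ under $\widehat P$. Let $\mathbf b$ be the vector of an orthonormal basis of the polynomials of degree at most $r$ on the unit cube. Fix an integer $i_0\ge r/(p\beta)$, and put
$$G=\int\mathbf b\mathbf b^\top g,\qquad G^-=\widehat g^{\,-1}\sum_{i=0}^{i_0}(\mathrm{Id}-G/\widehat g)^i.$$
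For $\eta\in\{v,f,1\}$, define
$$S_\eta=\mathbf b^\top G^-\!\int\mathbf b\,\eta,\qquad R_\eta=\eta-gS_\eta .$$
Thus $S_\eta$ is a polynomial approximation of $\eta/g$, and $R_\eta$ is a residual. For any law with positive density,
$$\frac{fv}g=fS_v+S_fR_v+R_v\,(S_1R_f)+R_v\,(S_1R_f)\,R_1+\frac{R_vR_fR_1^2}{g}.\tag{4.1}$$
We drop the last term and project the preceding two:
$$\psi^{(d)}(P)=\int(fS_v+S_fR_v)+\int R_v\,Q_M(S_1R_f)+\int Q_{\sqrt M}(R_v)\,Q_{\sqrt M}(S_1R_f)\,Q_{\sqrt M}(R_1).\tag{4.2}$$
The surrogate is $\psi=\psi^{(1)}-\psi^{(0)}$. Write
$$s_g=\min\{s_\pi,s_f\},\qquad s_*=\min\{s_\pi,s_m,s_f\},\qquad \Delta=\frac{p-2s}{p+2s}.$$

**Proposition 4.1.** *Let Assumptions 1 and 2 hold. The functional $\psi$ has a representation (2.3) that satisfies Assumption 3(i)–(ii). On the event in Assumption 2,*
$$\max_j|\psi_j(P_{0j})-\tau(P_{0j})|\lesssim k^{-s/p}+K^{-(s+s_g)/p}M^{-s_*/p}.$$

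**Theorem 4.1.** *Let Assumptions 1 and 2 hold with any $s_\pi,s_m,s_f>0$, and use the surrogate of Proposition 4.1. The conclusions of Theorem 3.1 and Corollary 3.1 hold in each of the following cases.*

*(i) $s>p/2$ and $M=1$. Then $n\sigma_n^2/\mathsf V_0\to1$ and $\widehat\tau$ is efficient.*

*(ii) $s\le p/2$, the indices satisfy*
$$s_g>\Delta\,(s-s_*),\tag{4.3}$$
*and $k\asymp A_n^2\,n^{1+\Delta}$ for some $A_n\to\infty$ with $A_n\le\log n$. Then $\sigma_n\asymp A_n\rho_n$.*

*(iii) $s\le p/2$ and $k\asymp n^{2-2\upsilon}$, where*
$$0<\upsilon<\min\Big\{\frac{2s}{2s+p},\ \frac{s+s_g+s_*}{p+2s_*}\Big\}.$$
*Then $\sigma_n\asymp n^{-\upsilon}$.*

**Remark 4.1 (Comparison with double robust smoothness).** The condition $\sqrt{s_\pi s_m}>p/2$ of BLY implies $s>p$, so it lies inside case (i). Cases (i) and (iii) together cover all indices. Condition (4.3) holds whenever $s_f\ge s_\pi\ge s_m$, because $\Delta<1$. It also holds whenever $s_g\ge0.09\,p$, because $\Delta s\le(3-2\sqrt2)p/2$. We do not claim that (4.3) is necessary, or that the rate in (iii) is optimal when it fails.

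For example, with nine covariates and a common smoothness index, BLY need that index to exceed $4.5$. Theorem 4.1 covers Lipschitz functions, with intervals of exact asymptotic coverage and length of order $A_nn^{-4/13}$.

### 4.2 Optimality

The next result uses the two-mixture argument of Robins et al. (2009), and part (i) is essentially their lower bound. Part (ii) follows by applying the argument at a finer resolution. We allow $2n$ observations to account for the auxiliary sample.

**Theorem 4.2.** *Let $s\le p/2$, and consider procedures based on at most $2n$ observations.*

*(i) For every $\alpha<1/2$ there is $c'>0$ such that any intervals $\mathcal I_n$ with $\liminf_n\inf_{P\in\mathcal P}P(\tau(P)\in\mathcal I_n)\ge1-\alpha$ satisfy*
$$\liminf_n\ \sup_{P\in\mathcal P}P(|\mathcal I_n|\ge c'\rho_n)>0.$$

*(ii) Suppose statistics $\check\tau_n$ and constants $\check\sigma_n(P)>0$ satisfy $\{\check\tau_n-\tau(P)\}/\check\sigma_n(P)\Rightarrow N(0,1)$ uniformly over $\mathcal P$. Then $\sup_{P\in\mathcal P}\check\sigma_n(P)/\rho_n\to\infty$.*

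Under (4.3), Theorem 4.1(ii) is therefore sharp. The pair of statements (3.4) is attainable when $\sigma_n/\rho_n$ diverges arbitrarily slowly, and no method attains it when that ratio is uniformly bounded. This includes the boundary case $s=p/2$.

## Appendix A. Proofs of Main Results

Write $\tau_{0j}=\tau(P_{0j})$ and $\tau^*=\sum_j\bar w_j\tau_{0j}$. Let $w_{0j}$ be the true stratum probabilities, and let $j(i)$ be the stratum of observation $i$.

Let $\mathcal E_n$ be the event that the bound in Assumption 2 holds and $\max_j|\bar w_j/w_{0j}-1|\le(\log n)^{-1/4}$. Since $nw_{0j}\asymp(\log n)^2$, Chernoff's inequality gives $P_0(\mathcal E_n)\to1$. We work on $\mathcal E_n$ when proving the upper bounds. There, the densities of $P_{0j}$, $\widehat P_j$ and $P_j^\circ$ are bounded away from zero and infinity, and
$$\|q_{0j}-\widehat q_j\|_\infty\lesssim n^{-\beta},\qquad \|q_j^\circ-\widehat q_j\|_\infty\lesssim\epsilon_n .\tag{A.1}$$
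Given the pilots and the counts, the strata contain independent i.i.d. samples from the laws $P_{0j}$.

We normalize $L(P^\circ)=1$. Since $L(P^e)/L(P)\le(1+1/N)^N\le3$,
$$L(P(\mathbf e))\le3^{|\mathbf e|}.\tag{A.2}$$

**Proof of Lemma 3.1.** (i) Markov's inequality for polynomials gives $|\mathrm{Le}_i^{(l)}|\le i^{2l}$ on $[-1,1]$. Hence $\|\chi_l\|_\infty\le(N+1)^2N^{2l}$ and $\|\omega\|_\infty\le M\ell_n$. Also $|\psi-\tau|\lesssim M$. As an operator for the supremum norm, $\mathcal A$ therefore has norm at most $M\ell_n/\epsilon_n$. For $|\lambda|\le\Lambda_n$,
$$\|H_\lambda-1\|_\infty\le\exp(\epsilon_n^{1/2}\ell_n)-1\to0.$$

(ii) Expanding $u^i$ in Legendre polynomials shows that $\mathbb E[\chi_l(u)u^i]=\mathbb 1\{i=l\}$ for $0\le i\le N$. Write $\bar\xi=\xi-P\xi$, and denote the observations in the stratum by $Z_1,\dots,Z_N$. Then
$$\frac{L(P^e)}{L(P)}=\sum_{l=0}^N\Big(\frac u{2N}\Big)^l\sum_{|I|=l}\prod_{i\in I}\bar\xi(Z_i).$$
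Multiplying by $\omega$ and integrating gives
$$\int\frac{L(P^e)}{L(P)}\,\omega(P,e)\,d\nu=\sum_{l=1}^J\binom Nl^{-1}\sum_{|I|=l}\psi_{l,P}(Z_I)=T-\psi(P).\tag{A.3}$$
The last equality is the Hoeffding decomposition, obtained by substituting $\xi=P\xi+\bar\xi$ in (3.1). Adding $\psi(P)-\tau(P)$ proves (ii).

(iii) Let $|F|\lesssim L$, and regard $F$ as a function of words. It is $\Pi^0$-integrable by (A.2). Integrating out the last tilt shows that $\int F\,\mathcal AH\,d\Pi^0=\int H\,\mathcal DF\,d\Pi^0$ for bounded $H$; the factor $\epsilon_n^{-1}$ cancels the ratio of successive length probabilities. The map $\lambda\mapsto H_\lambda$ is differentiable in the supremum norm, so
$$\frac d{d\lambda}\int FH_\lambda\,d\Pi^0=\bar w\int(\mathcal DF)H_\lambda\,d\Pi^0.\tag{A.4}$$
The posterior density of $\lambda$ is proportional to $\prod_j\int L_jH_{j,\lambda}\,d\Pi_j^0$. By (A.4) and (ii), its logarithmic derivative is $\sum_j\bar w_j\{T_j-\theta_j(\lambda)\}$. ∎

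**Proof of Theorem 3.1.** Define
$$\Sigma_j=\frac{\widehat P_j\varphi_j^2}{N_j}+\frac kK\,\frac{(\widehat P_jU_j^2)(\widehat P_jV_j^2)}{N_j(N_j-1)},\qquad \Sigma=\sum_j\bar w_j^2\Sigma_j,\qquad \mathsf B_0=\mathrm{Var}_0(\bar m_0(X)).\tag{A.5}$$
The pilots are uniformly consistent and the true functions are equicontinuous. Approximating integrals by Riemann sums gives
$$\Sigma=\{1+o(1)\}\Big\{\frac{P_0[\gamma_0^2(Y-m_0)^2]}n+\frac{\mathsf W_0k}{n^2}\Big\}.$$
Consequently,
$$\Sigma+\mathsf B_0/n=\sigma_n^2\{1+o(1)\},\qquad \frac M{n(\log n)^2}\lesssim\Sigma\asymp\sigma_n^2\lesssim n^{-\delta}.\tag{A.6}$$

*Step 1: the sampling distribution.* By Assumption 3(iii),
$$\widehat\tau-\tau_0=\sum_j\bar w_j\{T_j-\psi_j(P_{0j})\}+(\tau^*-\tau_0)+o(\sigma_n).$$
Given the pilots and counts, the first sum has independent centered terms. By Lemma B.1, its variance is $\Sigma\{1+o(1)\}$. Each term is $O(M/K)$, and
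$$\frac{M/K}{\sigma_n}\lesssim\frac nK\sqrt{\frac MK}\to0.$$
After division by $\sigma_n$, the conditional characteristic function of this sum is thus $\exp\{-t^2\Sigma/(2\sigma_n^2)\}+o(1)$.

The term $\tau^*-\tau_0=n^{-1}\sum_i(\tau_{0j(i)}-\tau_0)$ depends only on the counts. It is an average of bounded, centered, i.i.d. variables with variance $\mathsf B_0+o(1)$. After division by $\sigma_n$, its characteristic function is $\exp\{-t^2\mathsf B_0/(2n\sigma_n^2)\}+o(1)$. Together with (A.6), this proves the second statement in (3.4).

Suppose now that $k=o(n)$. By (B.3), the Hoeffding components of order at least two contribute conditional variance $O(k/n^2)=o(1/n)$. The remaining part of $\widehat\tau-\tau_0$ is, up to $o(n^{-1/2})$, the sample average of the function that equals $\psi_{1,P_{0j}}+\tau_{0j}-\tau_0$ on stratum $j$. Given the pilots, this function is centered. By (B.2), it differs from $\widetilde\tau_0$ by $o(1)$ uniformly. This proves the linear representation.

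*Step 2: the posterior of $\lambda$.* Step 1 shows that $\widehat\tau-\tau^*=O_{P_0}(\sigma_n)$, and $\sigma_n=o(\epsilon_n^2)$. Lemma B.2 therefore gives
$$\theta(0)-\widehat\tau=O_{P_0}(\epsilon_n^2),\qquad \sup_{|\lambda|\le\Lambda_n}|\theta'(\lambda)/\Sigma-1|=o_{P_0}(1).$$
By (A.6),
$$\Lambda_n\Sigma\gtrsim\epsilon_n^{3/2}/(\log n)^2\gg\epsilon_n^2\gg\sqrt\Sigma.$$
With probability tending to one, the equation $\theta(\lambda)=\widehat\tau$ thus has a unique solution $\widehat\lambda$, and $\widehat\lambda=o_{P_0}(\Lambda_n)$.

Let $\Upsilon=\sqrt\Sigma\,(\lambda-\widehat\lambda)$. The endpoints of its range tend to $\pm\infty$ in probability. Uniformly over this range,
$$\theta(\lambda)-\widehat\tau=\sqrt\Sigma\,\Upsilon\,\{1+o_{P_0}(1)\}.$$
By Lemma 3.1(iii), the posterior density of $\Upsilon$ is proportional to $\exp[-\Upsilon^2\{1+o_{P_0}(1)\}/2]$, again with a uniform error term. By dominated convergence, the posterior law of $\{\theta(\lambda)-\widehat\tau\}/\sqrt\Sigma$ converges to $N(0,1)$ and its mean converges to zero, both in probability.

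*Step 3: the posterior of $\tau$.* Decompose
$$\tau-\widehat\tau=\{\theta(\lambda)-\widehat\tau\}+\sum_j(w_j-\bar w_j)\tau_{0j}+\mathrm{Rem}_1+\mathrm{Rem}_2,\tag{A.7}$$
where
$$\mathrm{Rem}_1=\sum_j\bar w_j\{\tau(P_j)-\theta_j(\lambda)\},\qquad \mathrm{Rem}_2=\sum_j(w_j-\bar w_j)\{\tau(P_j)-\tau_{0j}\}.$$
Given $\lambda$ and the data, the $P_j$ are independent. By (B.6), each equals $P_j^\circ$ with probability $1-O(\epsilon_n)$. Hence
$$\mathbb E^\Pi[\mathrm{Rem}_1^2\mid Z^{(n)}]\lesssim\epsilon_n\max_j\bar w_j=o(1/n).$$

Under the posterior, $w$ is Dirichlet$(N_j+1/K)_{j\le K}$ and independent of $(\lambda,P_1,\dots,P_K)$. For bounded numbers $c_j$, the Dirichlet mean and variance formulas give
$$\mathbb E\Big\{\sum_j(w_j-\bar w_j)c_j\Big\}^2\lesssim n^{-1}\sum_j\bar w_jc_j^2+n^{-2}.$$
By (A.1) and (B.6), the posterior mean of $\{\tau(P_j)-\tau_{0j}\}^2$ is $O(\epsilon_n)$. So $\mathrm{Rem}_2$ also has posterior second moment $o(1/n)$.

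Finally, represent $w$ by normalized independent gamma variables. The second term in (A.7) then equals
$$\frac{\sum_{i\le n}(E_i-1)(\tau_{0j(i)}-\tau^*)+O_\Pi(1)}{n\{1+o_\Pi(1)\}},$$
where the $E_i$ are i.i.d. standard exponential. The coefficients $\tau_{0j(i)}-\tau^*$ are bounded, and their mean square is $\mathsf B_0+o_{P_0}(1)$. After division by $\sigma_n$, this term has posterior characteristic function $\exp\{-t^2\mathsf B_0/(2n\sigma_n^2)\}+o_{P_0}(1)$. It is independent of $\lambda$. Step 2 and (A.6) now give the first statement in (3.4). ∎

**Proof of Corollary 3.1.** The posterior means of the four terms in (A.7) are $o_{P_0}(\sigma_n)$, $O(1/n)$, $o(n^{-1/2})$ and $o(n^{-1/2})$. Hence $\overline\tau=\widehat\tau+o_{P_0}(\sigma_n)$. By the first statement in (3.4), the endpoints of $\mathcal C_n(\alpha)$ are $\widehat\tau\pm\sigma_n\Phi^{-1}(1-\alpha/2)+o_{P_0}(\sigma_n)$. The second statement in (3.4) completes the proof. ∎

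**Proof of Proposition 4.1.** *Step 1: representation and Assumption 3(i).* Let $\mathbf b_I$ be $\mathbf b$ transplanted to a subcube $I$, without renormalization and equal to zero outside $I$. Then $Q_M(x,x')=M\sum_I\mathbf b_I(x)^\top\mathbf b_I(x')$, and the $\mathbf b_I$ are uniformly bounded. The coefficients of $S_\eta$ are polynomials of fixed degree, with bounded coefficients, in finitely many moments $P\zeta$ of bounded functions.

It follows that $\psi$ is a linear combination of boundedly many terms, with bounded coefficients. Each term is a product of moments $P\zeta$ and at most one factor
$$\widetilde M^{\,l-1}\sum_I\prod_{i\le l}P[\zeta_i\mathbb 1_I],\qquad (\widetilde M,l)\in\{(M,2),(\sqrt M,2),(\sqrt M,3)\}.$$
Here $I$ ranges over the partition into $\widetilde M$ subcubes, and all functions $\zeta,\zeta_i$ are bounded by one. We multiply by factors $P1=1$ to give all terms the same degree $J$.

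The kernel of the displayed factor is bounded by $\widetilde M^{\,l-1}\le M$. It vanishes unless its $l$ covariates lie in one subcube. The absolute kernel of each term therefore has a bounded integral over any $J-1$ of its arguments. Symmetrization preserves this property.

Let $\varsigma$ and $\varsigma'$ be independent random functions that take i.i.d. Rademacher values on the subcubes. The indicators that two or three points share a subcube equal
$$\mathbb E[\varsigma(x_1)\varsigma(x_2)]\qquad\text{and}\qquad\mathbb E[\varsigma(x_1)\,\varsigma'(x_2)\,(\varsigma\varsigma')(x_3)].$$
So each kernel is a multiple, of size $O(M)$, of a finite average of products $\zeta_1\otimes\dots\otimes\zeta_J$ with $|\zeta_i|\le1$. With i.i.d. Rademacher signs $\varsigma_1,\dots,\varsigma_J$, polarization gives
$$\mathrm{Sym}(\zeta_1\otimes\dots\otimes\zeta_J)=\frac{J^J}{J!}\,\mathbb E\Big[\varsigma_1\cdots\varsigma_J\Big(J^{-1}\sum_i\varsigma_i\zeta_i\Big)^{\otimes J}\Big].$$
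Mixing uniformly over the terms yields (2.3) with $|a|\lesssim M$. Its kernel $\kappa$ is the symmetrized kernel above, so Assumption 3(i) holds. For each $(y,d)$, every $\xi$ is a polynomial on each of the $M$ subcubes.

*Step 2: Assumption 3(ii).* Put $\eta_1=R_v$, $\eta_2=S_1R_f$ and $\eta_3=R_1$. By (4.1),
$$\int\frac{fv}g-\psi^{(d)}=\int\eta_1(\mathrm{Id}-Q_M)\eta_2+\int\Big\{\prod_{i\le3}\eta_i-\prod_{i\le3}Q_{\sqrt M}\eta_i\Big\}+\int\frac{R_vR_fR_1^2}g.\tag{A.8}$$
Consider $q=\widehat q+t\dot q$, where $\dot q$ is bounded and integrates to zero. Hats denote the constant values at $t=0$, and dots denote derivatives in $t$. Since $i_0\ge1$, we have $G^-=G^{-1}+O(t^2)$. Hence $S_1=1/\widehat g+O(t)$ and
$$R_\eta=t\,(\mathrm{Id}-Q_1)(\dot\eta-\dot g\,\widehat\eta/\widehat g)+O(t^2),\qquad \eta\in\{v,f,1\}.$$
Because $(\mathrm{Id}-Q_M)Q_1=0$, the right side of (A.8) equals
$$\frac{t^2}{\widehat g}\int(\dot v-\dot g\,\widehat v/\widehat g)\,(\mathrm{Id}-Q_M)(\dot f-\dot g/\widehat g)+O(t^3).$$
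Combine the two arms and subtract from the expansion (B.1). This gives
$$\psi(\widehat q+t\dot q)=\tau(\widehat P)+t\int\varphi\dot q+t^2\iint U(z)V(z')Q_M(x,x')\,\dot q(z)\dot q(z')\,dz\,dz'+O(t^3).$$
By (2.3), the coefficient of $t^l$ is also $\int\psi_{l,\widehat P}\,\dot q^{\otimes l}$. The kernels on both sides of Assumption 3(ii) are symmetric and $\widehat P$-degenerate, and they give the same forms for all such $\dot q$. They therefore agree almost everywhere. Being piecewise polynomials on the same partition, they agree everywhere.

*Step 3: the bias.* Take $P=P_{0j}$ and put $h=K^{-1/p}$. The functions $v/g$, $f/g$, $1/g$ and $g$ are rescaled restrictions of functions with bounded Hölder norms of orders $s_m$, $s_\pi$, $s_g$ and $s_g$. By Taylor's theorem, such a function of order $t$ is a bounded polynomial of degree at most $r$ plus a remainder with $\|\cdot\|_{(t)}\lesssim h^t$.

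The map $\eta/g\mapsto\mathbf b^\top G^{-1}\int\mathbf b\,\eta$ reproduces these polynomials and is bounded for the supremum norm. By (A.1), $G^--G^{-1}=O(n^{-\beta i_0})=O(h^r)$. All norms on polynomials of degree at most $r$ are equivalent, so
$$\|R_v/g\|_{(s_m)}\lesssim h^{s_m},\qquad \|R_f/g\|_{(s_\pi)}\lesssim h^{s_\pi},\qquad \|R_1/g\|_{(s_g)}\lesssim h^{s_g}.\tag{A.9}$$
We also use the standard bound $\|(\mathrm{Id}-Q_M)\eta\|_\infty\lesssim M^{-t/p}\|\eta\|_{(t)}$ for $t\le r$.

Split $g$ into its Taylor polynomial and remainder. Then (A.9) gives
$$\|(\mathrm{Id}-Q_M)\eta_1\|_\infty\lesssim h^{s_m}(M^{-s_m/p}+h^{s_g}M^{-s_*/p}).$$
The same bound holds for $\eta_2$, with $s_\pi$ in place of $s_m$. Since $\mathrm{Id}-Q_M$ is an orthogonal projection, the first term in (A.8) is
$$O\big(h^sM^{-s/p}+h^{s+s_g}M^{-s_*/p}\big).$$

For the second term, write $\eta'=(\mathrm{Id}-Q_{\sqrt M})\eta$ and expand $\prod_i(\eta_i-\eta_i')$. Every remaining term either has at least two primes or is of the form $\int\eta_1'\eta_2\eta_3=\int\eta_1'(\eta_2\eta_3)'$. Each is therefore bounded by a constant times
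$$M^{-s_*/p}\prod_i\|\eta_i\|_{(s_*)}\lesssim h^{s+s_g}M^{-s_*/p}.$$
The third term in (A.8) is $O(h^{s+2s_g})$. It obeys the same bound, because $M\le K$ for large $n$ and $s_*\le s_g$. Finally, $h^sM^{-s/p}\asymp k^{-s/p}$. ∎

**Proof of Theorem 4.1.** It suffices to show that the bound in Proposition 4.1 is $o(\sigma_n)$. In each case $M\le n^{1-\delta}$ for some $\delta>0$.

(i) Here $k\asymp n/(\log n)^2$, and the bound is $O(K^{-s/p})=o(n^{-1/2})$.

(ii) Since $n^{1+\Delta}=n^2\rho_n^2\ge n$, we have $\sigma_n\asymp A_n\rho_n$. The first bias term is $O(n^{-s(1+\Delta)/p})=O(\rho_n)$. The second is at most $\ell_nn^{-(s+s_g+\Delta s_*)/p}$, which is $o(\rho_n)$ by (4.3).

(iii) Here $\sigma_n\asymp n^{-\upsilon}$. Up to powers of $\log n$, the two bias terms are
$$n^{-(2-2\upsilon)s/p}\qquad\text{and}\qquad n^{-\{s+s_g+(1-2\upsilon)s_*\}/p}.$$
The two upper bounds on $\upsilon$ make these polynomially smaller than $n^{-\upsilon}$. ∎

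**Proof of Theorem 4.2.** Fix $A\ge1$. Partition $[0,1]^p$ into $\bar k$ congruent cubes, where $An^{1+\Delta}\le\bar k\le2^pAn^{1+\Delta}$. Take a nonzero smooth function $\Xi_0$, compactly supported in $(0,1)^p$, with $\int\Xi_0=0$ and $|\Xi_0|\le1$. Let $\Xi$ consist of a copy of $\Xi_0$ on each cube, multiplied by independent Rademacher signs. Put $t_1=c_0\bar k^{-s_\pi/p}$ and $t_2=c_0\bar k^{-s_m/p}$, and define
$$f=1,\qquad \pi=\tfrac12+t_1\Xi,\qquad m(0,\cdot)=\tfrac12,\qquad m(1,\cdot)=\tfrac12\pm t_2(\Xi-2t_1\Xi^2).$$
For a small $c_0$ that does not depend on $A$ or $n$, all these laws lie in $\mathcal P$. Their ATEs are $\mp\vartheta_n$, where
$$\vartheta_n=2t_1t_2\int\Xi_0^2\ge c_1A^{-s/p}\rho_n.$$

Consider the two mixtures over the Rademacher signs. Given the covariates, the cubes are independent. In a cube with $N$ observations, let $F(t_1,\pm t_2)$ be the mixture density of the treatments and outcomes relative to the uniform law.

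For $N\le1$ the two densities agree, because $\pi\{m(1,\cdot)-1/2\}=\pm t_2(\Xi/2-2t_1^2\Xi^3)$ is odd in $\Xi$. For general $N$, symmetry of the sign gives $F(-t_1,-t_2)=F(t_1,t_2)$. Hence
$$F(t_1,t_2)-F(t_1,-t_2)=\frac12\int_{-t_1}^{t_1}\int_{-t_2}^{t_2}\partial_1\partial_2F,$$
which is at most $C^Nt_1t_2$ in absolute value. Also $F\ge C^{-N}$. After enlarging $C$, the squared Hellinger distance in this cube is at most $C^Nt_1^2t_2^2\,\mathbb 1\{N\ge2\}$.

Since $N$ is binomial and $\bar k\ge n$, we have $\mathbb E[C^N\mathbb 1\{N\ge2\}]\lesssim(n/\bar k)^2$. Summing over cubes bounds the squared Hellinger distance between the mixtures by a constant times $n^2\bar k^{-1-2s/p}\le A^{-1-2s/p}$. Their total variation distance is thus at most $C_1A^{-1/2-s/p}$. The constants $c_1$ and $C_1$ do not depend on $A$.

(i) Under either mixture, $\mathcal I_n$ contains both $\vartheta_n$ and $-\vartheta_n$ with probability at least $1-2\alpha-C_1A^{-1/2-s/p}-o(1)$. This is bounded away from zero for a large fixed $A$.

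(ii) Suppose that $\sup_P\check\sigma_n(P)\le C_2\rho_n$ along a subsequence. Comparing the probabilities of $\{\check\tau_n>0\}$ under the two mixtures and letting $n\to\infty$ gives
$$2\Phi\big(c_1A^{-s/p}/C_2\big)-1\le C_1A^{-1/2-s/p}.$$
The left side is of order $A^{-s/p}$ as $A\to\infty$, which is a contradiction. ∎

## Appendix B. Key Lemmas

We first expand $\tau$ around a flat law $P$ with density $q$. Let $\dot q$ be bounded and integrate to zero. In one arm, write $g$ and $m$ for the constant values under $P$. Along $q+t\dot q$, the integrand in (2.1) for this arm is
$$m(1+t\dot f)+t(\dot v-m\dot g)\,\frac{1+t\dot f}{g+t\dot g}.$$
Its second-order coefficient is $(\dot v-m\dot g)(\dot f-\dot g/g)/g$. Combining the arms gives
$$\tau(q+t\dot q)=\tau(P)+t\int\varphi_P\,\dot q\,dz+t^2\int\Big(\sum_{y,d}U_P\dot q\Big)\Big(\sum_{y,d}V_P\dot q\Big)dx+O(t^3).\tag{B.1}$$

Write $\tau^\circ(P)=\tau(P)-\tau(P^\circ)$. The next lemma plays the role of the information identity: the speed at which the flow moves the ATE equals the sampling variance of $T$.

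**Lemma B.1.** *Let Assumptions 1–3 hold, and let $\Sigma_j$ be as in (A.5). On $\mathcal E_n$, given the pilots and counts, and uniformly in $j$,*
$$\mathrm{Var}_0(T_j)=\Sigma_j\{1+o(1)\},\qquad \bar\Gamma_j:=\int\tau^\circ\big((P_j^\circ)^e\big)\,\omega_j(P_j^\circ,e)\,d\nu_j=\Sigma_j\{1+o(1)\}.$$

**Proof.** Let $P$ have a density with $\|q-\widehat q\|_\infty\lesssim\epsilon_n$. By (A.1), this covers $P_{0j}$ and $P^\circ$. Let $\kappa_{l,P}$ be $\kappa$ with its last $J-l$ arguments integrated against $P$. Then
$$|\kappa_{l,P}-\kappa_{l,\widehat P}|\lesssim\epsilon_n\int|\kappa|\,dz_{l+1}\cdots dz_J.$$
Moreover,
$$\psi_{1,P}=J(\kappa_{1,P}-\kappa_{0,P}),\qquad \psi_{2,P}(z,z')=\binom J2\{\kappa_{2,P}(z,z')-\kappa_{1,P}(z)-\kappa_{1,P}(z')+\kappa_{0,P}\}.$$
Since $\|\kappa\|_\infty\lesssim M$, Assumption 3(i)–(ii) gives
$$\|\psi_{1,P}-\varphi\|_\infty\lesssim\epsilon_n,\qquad \|\psi_{2,P}-\psi_{2,\widehat P}\|_\infty\lesssim\epsilon_nM,\qquad \|\psi_{2,P}-\psi_{2,\widehat P}\|_1\lesssim\epsilon_n.\tag{B.2}$$
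Using $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$ and Jensen's inequality, we obtain
$$\|\psi_{2,P}-\psi_{2,\widehat P}\|_2^2\lesssim\epsilon_n^2M,\qquad \|\psi_{l,P}\|_2^2\lesssim\|\kappa\|_2^2\lesssim M\quad(l\le J).\tag{B.3}$$
We will also use
$$\widehat P[UV]=0,\qquad \iint Q_M(x,x')^2\,dx\,dx'=\int Q_M(x,x)\,dx=k/K.\tag{B.4}$$

*The variance.* By (B.4), the second moment of $\psi_{2,\widehat P}$ under $\widehat P\otimes\widehat P$ is $\frac12(\widehat PU^2)(\widehat PV^2)k/K$. The terms of (A.3) are orthogonal when $P=P_{0j}$. Hence
$$\mathrm{Var}_0(T_j)=\sum_{l=1}^J\binom Nl^{-1}P_{0j}^{\otimes l}\big[\psi_{l,P_{0j}}^2\big]=\Sigma_j+O\Big(\frac{\epsilon_n}N+\frac{\epsilon_nM}{N^2}+\frac M{N^3}\Big).$$
Since $\Sigma_j\asymp1/N+M/N^2$, the first claim follows.

*The speed.* Take $P=P^\circ$ and $\bar\xi=\xi-P\xi$. For complex $|t|\le1/4$, multiplying the density by $1+t\bar\xi$ multiplies each of $f$, $g$ and $v$ by a factor within $1/2$ of one. So $t\mapsto\tau((1+t\bar\xi)P)$ is analytic and bounded by $9$ on this disc. Its Taylor coefficients satisfy $|\tau_l(\xi)|\le9\cdot4^l$.

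Substitute $t=u/(2N)$, and use $\mathbb E[\chi_l(u)u^i]=\mathbb 1\{i=l\}$ for $i\le N$. This yields
$$\bar\Gamma_j=\sum_{l=1}^J\frac{\binom Jl}{\binom Nl}\int a\,(P\xi)^{J-l}\,\tau_l(\xi)\,d\nu+O\big(M\ell_n(2/N)^N\big).\tag{B.5}$$
The error term and the terms with $l\ge3$ are $O(M/N^3)$. By (B.1), the terms with $l=1$ and $l=2$ are
$$N^{-1}P[\varphi_P\,\psi_{1,P}]\qquad\text{and}\qquad\binom N2^{-1}\mathbb E\big[U_P(Z)V_P(Z')\,\psi_{2,P}(Z,Z')\big].$$
Here $Z$ and $Z'$ have law $P$, share the same covariate, and are otherwise independent. By the supremum bounds in (B.2), replacing $P$ by $\widehat P$ changes these terms by $O(\epsilon_n/N)$ and $O(\epsilon_nM/N^2)$. At $\widehat P$, Assumption 3(ii) and (B.4) show that the last expectation is
$$\tfrac12(\widehat PU^2)(\widehat PV^2)\int Q_M(x,x)\,dx=\tfrac12(\widehat PU^2)(\widehat PV^2)\,k/K.$$
The two terms then sum to $\Sigma_j$. ∎

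**Lemma B.2.** *Under Assumptions 1–3,*
$$\theta(0)=\tau^*+O_{P_0}(\epsilon_n^2),\qquad \sup_{|\lambda|\le\Lambda_n}|\theta'(\lambda)/\Sigma-1|=o_{P_0}(1).$$

**Proof.** All sampling moments below are conditional on the pilots and counts. Given $\lambda$ and the data, the word in one stratum has density proportional to $LH_\lambda$ with respect to $\Pi^0$. By (A.2) and Lemma 3.1(i),
$$\Pi(|\mathbf e|\ge i\mid\lambda,Z^{(n)})\lesssim(3\epsilon_n)^i,\qquad i\ge1,\tag{B.6}$$
uniformly in $\lambda$ and the data. By (A.1), uniformly in the tilt $e$,
$$\mathbb E_0L\big((P^\circ)^e\big)=\Big\{1+\frac u{2N}(P_{0j}-P^\circ)\xi\Big\}^N=1+O(\epsilon_n).\tag{B.7}$$

*The value at zero.* We have $H_0=1$. Separating words of length zero, one, and at least two gives
$$\theta_j(0)=\tau(P^\circ)+\epsilon_n\int(\tau^\circ L)\big((P^\circ)^e\big)\,d\nu+O(\epsilon_n^2).$$
Both $\tau$ and the tilt maps are Lipschitz for the supremum norm, on densities bounded away from zero and infinity. By (A.1) and (B.7),
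$$\mathbb E_0\theta_j(0)=\tau(P^\circ)+\epsilon_n\int\{\tau(\widehat P^e)-\tau(\widehat P)\}\,d\nu+O(\epsilon_n^2).$$
By step (a) of Algorithm 1, the right side is $\tau(\widehat P)+O(\epsilon_n^2)$. Since $n^{-\beta}=o(\epsilon_n^2)$, this equals $\tau_{0j}+O(\epsilon_n^2)$. The $\theta_j(0)$ are independent and bounded, so $\theta(0)$ has standard deviation $O(K^{-1/2})=o(\epsilon_n^2)$. This proves the first claim.

*The slope.* Write $\mathbb E_\lambda$ for the posterior expectation given $\lambda$. Apply (A.4) to $F=\tau^\circ L$ and to $F=L$. The quotient rule gives
$$\theta_j'(\lambda)=\bar w_j\Big\{\mathbb E_\lambda\Big[\frac{\mathcal D(\tau^\circ L)}L\Big]-\mathbb E_\lambda[\tau^\circ]\;\mathbb E_\lambda[T_j-\tau(P_j)]\Big\}.$$
We have $|\mathcal D(\tau^\circ L)/L|\le M\ell_n$ and $|T_j-\tau(P_j)|\lesssim M$. Also, $\tau^\circ$ vanishes at the empty word. By (B.6), uniformly in $\lambda$,
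$$\theta_j'(\lambda)=\bar w_j\{\Gamma_j+O(\epsilon_nM\ell_n)\},\qquad \Gamma_j=\int(\tau^\circ L)\big((P^\circ)^e\big)\,\omega(P^\circ,e)\,d\nu .$$
The $\Gamma_j$ are independent, do not depend on $\lambda$, and are bounded by $M\ell_n$. By (B.7), $\mathbb E_0\Gamma_j=\bar\Gamma_j+O(\epsilon_nM\ell_n)$. Since $\max_j\bar w_j\le\ell_n/n$, Chebyshev's inequality gives
$$\sup_{|\lambda|\le\Lambda_n}\Big|\theta'(\lambda)-\sum_j\bar w_j^2\bar\Gamma_j\Big|=O_{P_0}\Big(\frac{M\ell_n}n\,(\epsilon_n+n^{-1/2})\Big).$$
This is $o_{P_0}(\Sigma)$ by (A.6). Lemma B.1 shows that $\sum_j\bar w_j^2\bar\Gamma_j=\Sigma\{1+o(1)\}$, which completes the proof. ∎
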